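# The Sample Complexity of Fair Performance Metric Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

*How much data does it take to elicit a fair performance metric?* An oracle that compares deployed classifiers responds to their population rates, which the elicitor can only estimate. Existing procedures treat the estimation error as noise, so they need more data for more accuracy. We determine when this is unavoidable for the group-fair metrics of Hiranandani, Narasimhan and Koyejo. Under regularity conditions, the best possible error with $n$ samples and feedback noise $\epsilon_\Omega$ has order $\epsilon_\Omega+\min\{n^{-1/2},\epsilon_\Omega/\kappa\}$. The parameter $\kappa$ is positive exactly when the fairness term monitors at least two classes in each group and an associated graph on the classes is 2-connected. Thus eliciting an equal-opportunity metric to accuracy $\omega$ takes $\Theta(\omega^{-2})$ samples, however many queries are asked. A weighted equalized-odds metric can be elicited to any accuracy with no samples at all.

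## 1 Introduction

Metric elicitation recovers a decision maker's performance metric from pairwise preferences over classifiers [2, 3]. Hiranandani, Narasimhan and Koyejo [1] extended it to metrics that trade misclassification costs against discrepancies between groups. With $k$ classes, $m$ groups and search tolerance $\epsilon$, their procedure FPME asks $O(k^2m^2\log(1/\epsilon))$ queries.

FPME also uses data. Each query requires a classifier with prescribed rates, and these rates must be estimated from a labelled sample. In the A/B tests proposed in [1], the oracle responds to the true rates. The usual analysis counts the difference as feedback noise [1, 2]. Substituting noise of order $n^{-1/2}$ into Theorem 1 of [1] gives error $n^{-1/4}$ for the weights and $n^{-1/8}$ for the trade-off.

We ask how far this dependence on data can be improved. One would expect the limit to be $n^{-1/2}$, since the sample determines the rates no better than that. This is correct for linear metrics. A fairness term, however, has kinks where the *population* rates of two groups agree, and comparisons can locate those kinks. The oracle can therefore supply information that is missing from the sample. Whether it supplies enough turns out to be a question about graph connectivity.

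**Contributions.** We prove a lower bound that holds near each regular instance and allows unlimited queries. We give a procedure that matches it, up to a polynomial factor in $k$, $m$ and a regularity constant, with the same order of queries as FPME. For a noiseless oracle, the results are as follows.

| Classes monitored by the fairness term | Samples needed for accuracy $\omega$ |
|---|---|
| Non-rigid pattern (Definition 3), e.g. equal opportunity or no fairness term | $\Theta(\omega^{-2})$ |
| Rigid pattern | Bounded independently of $\omega$, and sometimes nonzero |
| Every class in every group, e.g. weighted equalized odds | Zero |

**Notations.** We write $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $\Pi=I-\mathbf 1\mathbf 1^\top/k$ and $q=k^2-k$. Row $i$ of a matrix $M$, written as a column vector, is $M_i$. Norms and inner products of vectors and matrices are Euclidean. The operations $|\cdot|$ and $\odot$ are entrywise.

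## 2 Background

A population $\mathbb P$ generates an input $X\in\mathcal X$, a group $G\in[m]$ and a label $Y\in[k]$, where $k,m\ge2$. Let $\mu_i^g$ be the law of $X$ given $G=g$ and $Y=i$. Let $t_i^g=\mathbb P(G=g\mid Y=i)$ and $T^g=\operatorname{diag}(t^g)$. A randomized classifier $h$ consists of maps $h^g$ from $\mathcal X$ to the probability simplex on $[k]$. Its rates are $R^g_{ij}(h)=\int h_j^g\,d\mu_i^g$.

### 2.1 Fair Performance Metric

**Definition 1** (Fair metric [1]). Let $\theta=(A,(W^{uv})_{u<v})$ consist of nonnegative $k\times k$ matrices with zero diagonals, normalized by $\|\theta\|:=\|A\|+\sum_{u<v}\|W^{uv}\|=1$. The associated cost is
$$
\Psi(h)=\sum_g\langle T^gA,R^g(h)\rangle+\sum_{u<v}\langle W^{uv},|R^u(h)-R^v(h)|\rangle .
$$

In the notation of [1], $A=(1-\lambda)\mathbf a$ and $W^{uv}=\lambda\mathbf b^{uv}$, so the trade-off is $\lambda=\sum_{u<v}\|W^{uv}\|$. An error $\omega$ in $\theta$ gives errors at most $\omega$ in $\lambda$, $2\omega/(1-\lambda)$ in $\mathbf a$, and $2\omega/\lambda$ in the $\mathbf b^{uv}$ combined. We put $W^{vu}=W^{uv}$.

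### 2.2 Problem Statement

**Definition 2** (Elicitation from classifier comparisons). Both $\theta$ and $\mathbb P$, including the prevalences $t_i^g$, are unknown. A procedure receives $n$ independent samples from $\mathbb P$ and adaptively submits pairs of classifiers $(h,h')$. The oracle reports whether $\Psi(h)>\Psi(h')$. It may answer arbitrarily when $|\Psi(h)-\Psi(h')|\le\epsilon_\Omega$. The procedure outputs $\hat\theta$, and its error is $\|\hat\theta-\theta\|$.

This is the classifier oracle of [1], with the noise model used there.

**Assumption 1.** The procedure is given a number $c\in(0,1/2]$ and a fixed base classifier $f$ such that:

1. $\mathbb P(G=g,Y=i)\ge c$ for all $g,i$.
2. The unknown rate matrices $F^g=R^g(f)$ have least singular value at least $c$.
3. $A_{ij}\ge c$ for $i\ne j$, and any $k-1$ rows of $A\Pi$ form a matrix with least singular value at least $c$.

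A suitable $f$ exists whenever the sphere of feasible rates used in [1] exists, since that sphere contains $(1-s)\mathbf 1\mathbf 1^\top/k+sI$ for small $s>0$. Positive costs are also assumed in [1]. The condition on rows is additional. It holds, for some $c>0$, for all positive binary costs, for zero-one costs, and hence for almost every $A$.

Throughout, $K$ denotes a quantity of size $(km/c)^{O(1)}$ that may change between occurrences. We write $x\lesssim y$ for $x\le Ky$, and $x\asymp y$ when also $y\lesssim x$. *Small* means at most $1/K$ for a suitable $K$. Vectors are *well conditioned* if they are independent and the matrix they form has all singular values $\asymp1$. None of these factors depends on $n$, on the tolerances, or on how small the fairness weights are.

### 2.3 Two Classes and Two Groups: Warmup

Give group 1 a classifier that predicts class 2 with unknown probabilities $x_1,x_2$ on the two classes. Give group 2 a coin that predicts class 2 with probability $p$. The coin's rates are known without data. As a function of $p$, the metric is an affine function plus
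$$
W^{12}_{12}\,|x_1-p|+W^{12}_{21}\,|x_2-p| .
$$
Under equalized odds [6] both weights are positive, and the kinks reveal both population rates. Under equal opportunity one kink is missing. A change in the distribution of the corresponding class can then be offset by a change in the costs.

## 3 Geometry of the Monitored Classes

Put $D^g=\sum_{v\ne g}W^{gv}$ and $d_i^g=\max_jD^g_{ij}$. The metric *monitors* class $i$ in group $g$ if $d_i^g>0$.

**Definition 3** (Rigidity). A *pattern* is a tuple $S=(S_1,\dots,S_m)$ of subsets of $[k]$. Its *class graph* $H(S)$ has vertex set $[k]$ and joins two classes when some $S_g$ contains both. The pattern is *rigid* if

- $|S_g|\ge2$ for every group $g$, and
- deleting any one vertex of $H(S)$ leaves a connected graph.

The *strength* of the metric is
$$
\kappa=\max_{S\text{ rigid}}\ \min_{g\in[m],\ i\in S_g}d_i^g .
$$

For $k\ge3$, the second condition says that $H(S)$ is 2-connected. Enlarging the sets preserves rigidity, so $\kappa$ and a maximizing pattern can be computed by thresholding the $d_i^g$. In particular, $\kappa>0$ exactly when the monitored classes form a rigid pattern.

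The reason for this definition is that the costs define a simplex with one vertex for each class. Monitoring two classes in one group will reveal the direction of the edge between them. The directions along a 2-connected graph determine the simplex up to translation and scale.

**Proposition 1** (The cost simplex). *Under Assumption 1:*

*(a) There is a vector $w$, unique up to sign, with $w^\top A\Pi=0$ and $\max_i|w_i|=1$. It satisfies $|w_i|\ge c$ for all $i$.*

*(b) For each $i,l$ there is a unique $z_{il}\perp\mathbf 1$ with*
$$
Az_{il}=e_i/w_i-e_l/w_l. \tag{1}
$$
*These vectors satisfy $z_{il}+z_{lp}=z_{ip}$. Those indexed by the edges of any tree are well conditioned.*

*(c) Let $S$ be rigid. Suppose that for each edge $il$ of $H(S)$, a unit vector parallel to $z_{il}$ is known with small error $\xi$. Then all the vectors $z_{il}/s$ can be computed with error $\lesssim\xi$, for one common unknown scalar $s$ with $|s|\asymp1$.*

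The proof is in Appendix A.

## 4 Metric Elicitation

The procedure uses the sample to place its queries roughly. It then measures the fairness weights and the positions of the kinks. Finally, it recovers the costs from the kinks or from the sample, whichever is more accurate. The lemmas of this section are proved in Appendix B.

> **Algorithm 1.** *Input:* the sample and a tolerance $\epsilon\in(0,1/2]$ with $\epsilon\ge\epsilon_\Omega$.
>
> 1. Compute the empirical rate matrices $\hat F^g$ of $f$.
> 2. Estimate $W^{uv}$, $L^g$, $d_i^g$ and $d_i^gC_i^g$ by Lemma 2.
> 3. From the estimates $\hat d_i^g$, compute $\hat\kappa$ and a maximizing rigid pattern $\hat S$.
> 4. If $\hat\kappa\ge K_1\epsilon\sqrt n$, estimate $A\Pi$ by Lemma 3 with pattern $\hat S$. Otherwise estimate it by $\sum_g\hat L^g$.
> 5. Recover $A$ from $A_{ij}=(A\Pi)_{ij}-(A\Pi)_{ii}$.
>
> *Output:* $(\hat A,\hat W)$, with negative entries set to zero, normalized to norm one.

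Here $K_1$ is a sufficiently large polynomial in $km/c$.

### 4.1 Measuring Values of the Metric

Let $C^g=F^g(\hat F^g)^{-1}$. Call the estimates *calibrated* if $\hat F^g\mathbf 1=\mathbf 1$ and every row of every $C^g-I$ has $\ell_1$-norm at most $1/(100k)$. In that case $C^g\mathbf 1=\mathbf 1$.

For a tuple $Z=(Z^1,\dots,Z^m)$ of matrices with zero row sums, define
$$
h_Z^g(x)^\top=\mathbf 1^\top/k+\rho\,f^g(x)^\top(\hat F^g)^{-1}Z^g .
$$
All our tuples have $\|Z\|\lesssim1$, so some fixed $\rho\gtrsim1$ makes these valid classifiers. Their population rates are $\mathbf 1\mathbf 1^\top/k+\rho C^gZ^g$. Hence $\Psi(h_Z)=\Psi(h_0)+\rho\,\psi(Z)$, where
$$
\psi(Z)=\sum_g\langle T^gA,C^gZ^g\rangle+\sum_{u<v}\langle W^{uv},|C^uZ^u-C^vZ^v|\rangle .
$$
Call $Z$ *standard* if all its off-diagonal entries lie in $[1,8]$. Put $U=\mathbf 1\mathbf 1^\top-kI$ and $\psi_0=\psi(U,\dots,U)$.

**Lemma 1.** *(a) If $n\ge K$, then with probability at least $0.99$ the empirical matrices are calibrated and $\max_g\|C^g-I\|\lesssim n^{-1/2}$.*

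*(b) For calibrated estimates and standard $Z$, we have $\psi(Z)\asymp1$, and $\lceil\log_2(1/\epsilon)\rceil$ queries give $\psi(Z)/\psi_0$ with error $\lesssim\epsilon$.*

All measurements therefore concern $\theta/\psi_0$. The factor $\psi_0\asymp1$ is absorbed by our notation and removed by the final normalization. We suppress it when analysing the algorithm.

### 4.2 Eliciting the Fairness Violation and Its Kinks

Define $L^g=(C^g)^\top T^gA\Pi$. This is the gradient in $Z^g$ of the misclassification term. It mixes the unknown costs with the unknown calibration error.

**Lemma 2.** *For calibrated estimates, $O(qm^2\log(1/\epsilon))$ queries give all the quantities $W^{uv}$, $L^g$, $d_i^g$ and $d_i^gC_i^g$ with error $\lesssim\epsilon$.*

The sampling error does not appear in this bound. When class $i$ is monitored in group $g$, dividing by $d_i^g$ gives the row $C_i^g$ with error $\lesssim\epsilon/d_i^g$.

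### 4.3 Eliciting the Misclassification Cost

Put $y_i^g=t_i^g/w_i$. Equation (1) gives
$$
L^gz_{il}=y_i^gC_i^g-y_l^gC_l^g. \tag{2}
$$
If the rows $C_i^g$ and $C_l^g$ are known, this equation determines the direction of $z_{il}$. Proposition 1(c) then combines the directions found in different groups.

**Lemma 3.** *Let the estimates be calibrated and let $S$ be rigid. Given every $L^g$, and the rows $C_i^g$ for $i\in S_g$, with small error $\xi$, one can compute $A\Pi$ with error $\lesssim\xi$.*

Since $A$ and $W$ are measured in the same unit, the trade-off needs no separate search.

## 5 Guarantees

Throughout, $x/\kappa=\infty$ when $\kappa=0$, even if $x=0$. The proofs are in Appendix C.

**Theorem 1** (Upper bound). *Under Assumption 1, let $n\ge K$. Algorithm 1 asks $O(qm^2\log(1/\epsilon))$ queries, and with probability at least $0.99$,*
$$
\|\hat\theta-\theta\|\lesssim\epsilon+\min\Big\{\frac1{\sqrt n},\frac\epsilon\kappa\Big\}.
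$$

The lower bound uses one more assumption.

**Assumption 2.** Almost surely, $\mathbb P(Y=i\mid X,G)\ge c$ for every $i$. Also, $\lambda+\max_{i,l}|w_i-w_l|\ge c$.

The first condition says that the classes overlap. The second holds whenever $\lambda$ is bounded below, as it is in [1]. It excludes only metrics that have almost no fairness term and nearly tie all constant classifiers. The balanced error is such a metric, and it is known to be immune to label noise [11].

**Theorem 2** (Lower bound). *Let $(\mathbb P,\theta)$ be any instance satisfying Assumptions 1 and 2, and let $n\ge1$ and $\epsilon_\Omega\in[0,1]$. There is a second instance satisfying both assumptions with $c/2$ and the same $f$, whose fairness weights are those of $\theta$ multiplied by a factor in $[1/2,2]$. There is also an oracle valid for both instances, such that every procedure with $n$ samples and any number of queries has*
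$$
\text{error}\ \gtrsim\ \epsilon_\Omega+\min\Big\{\frac1{\sqrt n},\frac{\epsilon_\Omega}\kappa\Big\}
$$
*with probability at least $1/3$ on one of the two.*

For a noiseless oracle, these theorems give a dichotomy. If $\kappa=0$, accuracy $\omega$ takes $\asymp\omega^{-2}$ samples. If $\kappa>0$, then $K$ samples suffice for every $\omega$, however small $\kappa$ is. When every class is monitored in every group, comparisons can replace these last samples too.

**Theorem 3** (No data). *Suppose Assumption 1 holds and $d_i^g\ge c$ for all $g,i$. For any $\epsilon\in(0,1/2]$ with $\epsilon\ge\epsilon_\Omega$, a randomized procedure with no samples and $O(qm^2\log(1/\epsilon))+K$ queries has error $\lesssim\epsilon$ with probability at least $0.99$.*

The results extend to random answers, which are natural in A/B testing.

**Corollary 1.** *Suppose instead that the oracle reports $\Psi(h)>\Psi(h')$ with probability $1/(1+e^{-\beta(\Psi(h)-\Psi(h'))})$, independently across queries, for an unknown $\beta\in[1/2,2]$. With $n\ge K$ samples and $N\ge K$ queries, the optimal error under Assumptions 1 and 2 is*
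$$
\frac1{\sqrt N}+\frac1{\sqrt{n+\kappa^2N}}
$$
*up to a factor $K\log N$. The upper bound holds with probability $0.98$, and the lower bound holds in the sense of Theorem 2.*

Up to these factors, one random comparison is worth $\kappa^2$ labelled samples.

## 6 Examples

**A cut vertex.** Take three classes. Compare groups 1 and 2 on classes $\{1,2\}$, and groups 3 and 4 on classes $\{2,3\}$. Every class is monitored somewhere and every group has two monitored classes. Yet class 2 is a cut vertex, so $\Theta(\omega^{-2})$ samples are needed.

**Closing the cycle.** Add groups 5 and 6, compared on classes $\{1,3\}$. The class graph becomes a triangle. A fixed sample now suffices for every accuracy, although each group still has an unmonitored class.

**A rigid instance that needs some data.** Let $k=3$, $m=4$, $\mathcal X=[3]$ and $f^g(x)=e_x$. Let $(G,Y)$ be uniform, and take
$$
\mu_i^g=\frac{2\cdot\mathbf 1+e_i}{7},\qquad A\propto\begin{pmatrix}0&1&3\\1&0&1\\3&1&0\end{pmatrix},\qquad w=(1,-1,1).
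$$
Let all off-diagonal entries of $W^{34}$ be positive. The only other nonzero weights are two distinct positive numbers $W^{12}_{13}$ and $W^{12}_{23}$. The monitored pattern is rigid.

Form a second instance by exchanging these two numbers and, in groups 1 and 2, replacing $\mu_i^g$ by $\mu_i^g+w_i(\mu_2^g-\mu_1^g)$. This exchanges the laws of classes 1 and 2 and gives class 3 the law $(1,3,3)/7$. The fairness term is unchanged for every classifier. So is the misclassification term, because $w^\top A$ is a constant row and $\mu_2^g-\mu_1^g$ has mass zero. Both instances satisfy Assumption 1 for an absolute $c$, their metrics have different weights, and no comparison separates them. Thus Theorem 3 cannot be extended to all rigid patterns.

## 7 Related Work

The metric class and the oracle come from [1], which builds on [2, 3]. Lower bounds on *queries* appear in [2] for binary linear metrics and in [4] for quadratic metrics. These works treat sampling error as noise. We know of no earlier lower bound on *samples* for this problem, or of a guarantee whose error tends to zero with the sample held fixed. Hiranandani et al. [5] probe a black-box metric with perturbed classifiers to learn example weights. Like our matrices $L^g$, those weights combine the costs with the distribution, which is enough for their goal of optimizing the metric.

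Separating costs from probabilities is a classical difficulty in decision theory [7]. The closest work in spirit is Mononen's [8], which shows that preferences under full-dimensional ambiguity identify both. The principle that nonlinear preferences can identify probabilities is therefore not new. Tsakas [9] obtains identification by a different route, using proxy variables. Our contributions are the exact criterion for fair metrics, the matching rates, and the query-efficient procedures.

Three techniques are adapted from elsewhere. Trading label noise against costs is standard in learning with noisy labels [10, 11], and our lower bound does so while preserving the monitored distributions. Recovering a configuration from its edge directions is the subject of parallel rigidity [12]. Reading hidden linear forms from gradient jumps is used in neural network extraction [13, 14].

## 8 Discussion Points and Future Work

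- **Polynomial factors.** The bounds match in $n$, $\epsilon_\Omega$ and $\kappa$. We have not determined the optimal powers of $k$, $m$ and $1/c$.
- **Zero samples.** Rigidity characterizes when a fixed sample suffices. Theorem 3 and Section 6 show that some rigid instances need no sample and others need one. We do not classify these two kinds completely.
- **Scope.** The problem arises when the oracle responds to population performance. An oracle that only reads displayed rates poses no sampling problem. Side information, such as exact prevalences, could change the criterion, as could costs that violate the row condition of Assumption 1.

## 9 Conclusion

The data needed to elicit a fair metric is governed by the classes that its fairness term monitors. For non-rigid patterns, the finite-sample error can be improved to order $n^{-1/2}$ and no further. For rigid patterns, comparisons remove the sampling error altogether.

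## References

[1] G. Hiranandani, H. Narasimhan, O. Koyejo. Fair performance metric elicitation. *NeurIPS*, 2020. arXiv:2006.12732.

[2] G. Hiranandani, S. Boodaghians, R. Mehta, O. Koyejo. Performance metric elicitation from pairwise classifier comparisons. *AISTATS*, 2019. arXiv:1806.01827.

[3] G. Hiranandani, S. Boodaghians, R. Mehta, O. Koyejo. Multiclass performance metric elicitation. *NeurIPS*, 2019.

[4] G. Hiranandani, J. Mathur, H. Narasimhan, O. Koyejo. Quadratic metric elicitation for fairness and beyond. *UAI*, 2022. arXiv:2011.01516.

[5] G. Hiranandani, J. Mathur, H. Narasimhan, M. Milani Fard, O. Koyejo. Optimizing black-box metrics with iterative example weighting. *ICML*, 2021. arXiv:2102.09492.

[6] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[7] M. Schervish, T. Seidenfeld, J. Kadane. State-dependent utilities. *J. Amer. Statist. Assoc.*, 1990.

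[8] L. Mononen. State dependent utility and ambiguity. Center for Mathematical Economics Working Paper 738, Bielefeld University.

[9] E. Tsakas. Belief identification by proxy. *Review of Economic Studies*, accepted 2025.

[10] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

[11] A. Menon, B. van Rooyen, C. S. Ong, R. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.

[12] W. Whiteley. Some matroids from discrete applied geometry. *Contemporary Mathematics* 197, 1996.

[13] S. Milli, L. Schmidt, A. Dragan, M. Hardt. Model reconstruction from model explanations. *FAT\**, 2019.

[14] N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. *CRYPTO*, 2020.

[15] H. Whitney. Non-separable and planar graphs. *Trans. Amer. Math. Soc.*, 1932.

## Appendix A: Proofs and Details of Section 3

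We use the following standard fact twice.

**Kernel stability.** Suppose $M$ has a one-dimensional kernel, its nonzero singular values are $\gtrsim1$, and $\|\hat M-M\|\le\xi$. Let $\hat x$ minimize $\|\hat Mx\|$ over unit vectors. Then $\|\hat M\hat x\|\le\xi$, so $\|M\hat x\|\le2\xi$. Hence $\hat x$ is within $K\xi$ of a unit vector in the kernel of $M$.

*Proof of Proposition 1.* (a) We have $A\Pi\mathbf 1=0$, so by Assumption 1 the rank of $A\Pi$ is exactly $k-1$. This gives $w$. If $|w_i|<1$, some other coordinate has absolute value one. Since $\|A\|\le1$,
$$
|w_i|\ge\|w_i\Pi A_i\|=\Big\|\sum_{l\ne i}w_l\Pi A_l\Big\|\ge c .
$$

(b) The matrix $A$ maps $\mathbf 1^\perp$ bijectively onto $w^\perp$, with $c\|z\|\le\|Az\|\le\|z\|$. The right side of (1) lies in $w^\perp$. This gives existence, uniqueness and additivity.

It also shows that $z_{il}$ is the image of $e_i-e_l$ under a linear map on $\mathbf 1^\perp$ with singular values $\asymp1$. The vectors $e_i-e_l$ on a tree are well conditioned. Indeed, in any linear combination of them, the coefficient of an edge is, up to sign, the sum of the coordinates on one side of that edge.

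(c) Orient the edges of $H(S)$. Write the given unit vectors as $u_a=z_a/s_a$, where $a$ is an edge and $|s_a|\asymp1$. Fix an edge $a_0$ and put $s=s_{a_0}$. For $k=2$ there is nothing more to do.

For $k\ge3$, we use the fact that any two edges of a 2-connected graph lie on a common cycle [15]. Take a cycle through $a$ and $a_0$. By additivity, $\sum_b\pm s_bu_b=0$ over its edges $b$, with signs determined by the orientations. Deleting one edge leaves a path. By (b), the matrix with columns $u_b$ therefore has a one-dimensional kernel and nonzero singular values $\gtrsim1$.

Kernel stability gives $s_a/s$, and hence $z_a/s$, with error $\lesssim\xi$. Each edge is compared directly with $a_0$, so errors do not compound. Summing along paths gives $z_{il}/s$ for all $i,l$. ∎

## Appendix B: Derivations of Section 4

*Proof of Lemma 1.* (a) Row $i$ of $\hat F^g$ is the average of $f^g(x)$ over the samples with $G=g$ and $Y=i$. For $n\ge K$, Chernoff's bound gives at least $cn/2$ such samples for every $(g,i)$ with probability $0.995$. Conditionally on this, Hoeffding's inequality and a union bound give $\max_g\|\hat F^g-F^g\|\lesssim n^{-1/2}$ with probability $0.995$. For $n\ge K$, each $\hat F^g$ then has least singular value at least $c/2$. Now use $C^g-I=(F^g-\hat F^g)(\hat F^g)^{-1}$.

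(b) Every entry of a standard tuple has absolute value at most $8k$. Calibration gives
$$
|C^gZ^g-Z^g|\le0.08\quad\text{entrywise}. \tag{3}
$$
Thus all off-diagonal entries of $C^gZ^g$ exceed $0.9$. The fairness term is nonnegative, so $0.9c\le\psi(Z)\lesssim1$.

The ratio $r=\psi(Z)/\psi_0$ lies in a known interval $[0,K]$. For $s\ge0$ we have $\psi(sU,\dots,sU)=s\psi_0$, so one query compares $r$ with $s$. The answer is correct unless $|r-s|\le\epsilon_\Omega/(\rho\psi_0)$. During bisection, $r$ therefore stays within $\epsilon_\Omega/(\rho\psi_0)\lesssim\epsilon$ of the current interval. The final interval has length at most $K\epsilon$. ∎

*Proof of Lemma 2.* We specify matrices with zero row sums by their off-diagonal entries. Fix $g$. Let those entries lie in $\{2,6\}$ for $Z^g$ and in $\{4,8\}$ for every other $Z^v$. Add to $Z^g$ a matrix $\Delta$ with zero row sums and entries in $[-1,1]$.

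Both tuples are standard. In both, each off-diagonal difference between group $g$ and another group has absolute value at least one, with the same sign before and after. By (3), multiplication by the matrices $C^v$ preserves these signs. So the increment of $\psi$ is exactly
$$
\Big\langle T^gA+\sum_{v\ne g}\operatorname{sign}(Z^g-Z^v)\odot W^{gv},\ C^g\Delta\Big\rangle . \tag{4}
$$
Two applications of Lemma 1(b) measure it. Each of the following experiments starts from $Z^g=6U$ and $Z^v=4U$ for $v\ne g$.

1. *Fairness weights.* For $i\ne j$, take $\Delta=\mathbf 1(e_j-e_i)^\top$. Since $C^g\mathbf 1=\mathbf 1$, we have $C^g\Delta=\Delta$. Changing $Z^v_{ij}$ from 4 to 8 lowers (4) by exactly $2W^{gv}_{ij}$. This gives $W$, and hence $D^g$ and $d_i^g$.

2. *Linear part.* Take $\Delta=e_l(\Pi e_j)^\top$, and average (4) over $Z^g=6U$ and $Z^g=2U$. The fairness terms cancel, leaving $L^g_{lj}$.

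3. *Kinks.* For each $i$, choose $j\ne i$ maximizing the estimate of $D^g_{ij}$, so that $|D^g_{ij}-d_i^g|\lesssim\epsilon$. Take $\Delta=e_l(e_j-e_i)^\top$. Changing $Z^g_{ij}$ from 6 to 2 lowers (4) by $2D^g_{ij}C^g_{il}$. Varying $l$ gives $d_i^gC_i^g$ with error $\lesssim\epsilon$.

In total we measure $O(qm^2+k^2m)=O(qm^2)$ values. ∎

*Proof of Lemma 3.* For distinct $i,l\in S_g$, consider the following linear map from $\mathbf 1^\perp\times\mathbb R^2$ to $\mathbb R^k$:
$$
(z,x,x')\mapsto L^gz-xC_i^g+x'C_l^g=(C^g)^\top T^g\Big(Az-\frac{x}{t_i^g}e_i+\frac{x'}{t_l^g}e_l\Big).
$$
Its restriction to $x'=0$ is invertible, with inverse of norm $\lesssim1$. To invert it, first undo $(C^g)^\top T^g$, then take the inner product with $w$ to find $x$, and finally invert $A$ on $\mathbf 1^\perp$. The full map thus has a one-dimensional kernel and nonzero singular values $\gtrsim1$.

By (2), the kernel is spanned by $(z_{il},y_i^g,y_l^g)$, whose three components have norms $\asymp1$. Kernel stability gives this vector up to scale, with error $\lesssim\xi$. Proposition 1(c) now gives every $z_{il}/s$.

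For each group $g$, choose distinct $i,l\in S_g$. Rescale their kernel vector so that its first component best matches $z_{il}/s$ in least squares. This gives $y_i^g/s$. Because the rows of $C^g$ sum to one, (2) implies
$$
y_p^g/s=y_i^g/s+\mathbf 1^\top L^g(z_{pi}/s)\qquad\text{for every }p\in[k].
$$
Since $\sum_gt_p^g=1$, summing over groups gives $1/(sw_p)$. We now know the input and output vectors in each equation
$$
A\,(z_{p1}/s)=\frac{e_p}{sw_p}-\frac{e_1}{sw_1},\qquad p=2,\dots,k.
$$
By Proposition 1(b), the inputs form a well-conditioned basis of $\mathbf 1^\perp$, so these equations determine $A\Pi$. The computation has a bounded number of stages, and each increases the error by a factor of at most $K$. ∎

## Appendix C: Proofs of Section 5

### C.1 Proof of Theorem 1

Condition on the event in Lemma 1(a). Let $K_0\epsilon$ bound the errors in Lemma 2, and take $K_1\ge K_0$. Since $\kappa$ is a maximum of minima, $|\hat\kappa-\kappa|\le K_0\epsilon$. The weights $W$ already have the required accuracy.

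Suppose first that $\hat\kappa\ge K_1\epsilon\sqrt n$. Then $\kappa\le2\hat\kappa$. For $i\in\hat S_g$, dividing the estimate of $d_i^gC_i^g$ by $\hat d_i^g\ge\hat\kappa$ gives $C_i^g$ with error $\lesssim\epsilon/\hat\kappa$. The same bound covers $L^g$, because $\hat\kappa\lesssim1$. This error is small when $K_1$ is large enough. By Lemma 3, the error in $A\Pi$ is
$$
\lesssim\epsilon/\hat\kappa\le\min\{n^{-1/2},2\epsilon/\kappa\}.
$$

Otherwise $\kappa\lesssim\epsilon\sqrt n$, so $n^{-1/2}\lesssim\min\{n^{-1/2},\epsilon/\kappa\}$. Since $\sum_gT^g=I$,
$$
\sum_gL^g-A\Pi=\sum_g(C^g-I)^\top T^gA\Pi .
$$
The error in $A\Pi$ is therefore $\lesssim\epsilon+n^{-1/2}$.

Recovering $A$ and normalizing increase the error by a factor of at most $K$. Setting negative entries to zero does not increase it. ∎

### C.2 Proof of Theorem 2

We deform the population and the costs together. The misclassification term will change only by a constant, and the strongly monitored distributions will not change at all. Let $\eta>0$ be small.

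**Step 1: choosing the deformation.** By the definition of $\kappa$, the pattern $S_g=\{i:d_i^g>\kappa\}$ is not rigid. We choose a class $p$, numbers $s_i$ for $i\ne p$, and numbers $r_g$.

- *Case A: some $|S_{g_0}|\le1$.* Choose $p$ with $S_{g_0}\subseteq\{p\}$. Put $r_{g_0}=1+\eta$, and set all other $r_g$ and all $s_i$ to one.
- *Case B: deleting some $p$ leaves $H(S)$ disconnected.* Split $[k]\setminus\{p\}$ into nonempty sets $V,V'$ with no edge between them. No $S_g$ meets both. Put $s_i=1+\eta$ on $V$ and $s_i=1$ on $V'$. Put $r_g=1/(1+\eta)$ if $S_g$ meets $V$, and $r_g=1$ otherwise.

In both cases,
$$
r_gs_i=1\qquad\text{whenever }i\in S_g\setminus\{p\}. \tag{5}
$$

**Step 2: the second instance.** Define vectors $v_i=w_i\Pi A_i$, which sum to zero, and signed measures $\phi_i^g=t_i^g\mu_i^g/w_i$. For $i\ne p$, set
$$
\tilde v_i=s_iv_i,\qquad \tilde\phi_i^g=r_g\phi_p^g+\frac{\phi_i^g-\phi_p^g}{s_i}.
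$$
Also set $\tilde v_p=-\sum_{i\ne p}\tilde v_i$ and $\tilde\phi_p^g=r_g\phi_p^g$. Then, as vector-valued measures,
$$
\sum_i\tilde v_i\tilde\phi_i^g=\sum_{i\ne p}\tilde v_i(\tilde\phi_i^g-\tilde\phi_p^g)=\sum_{i\ne p}v_i(\phi_i^g-\phi_p^g)=\sum_iv_i\phi_i^g. \tag{6}
$$

Overlap and Bayes' rule give $d\mu_p^g/d\mu_i^g\le c^{-2}$. Hence $|d\tilde\phi_i^g/d\phi_i^g-1|\lesssim\eta$. Define $\tilde w$, prevalences $\tilde t_i^g$, probability measures $\tilde\mu_i^g$ and a zero-diagonal matrix $\tilde A$ by
$$
\frac1{\tilde w_i}=\sum_g\tilde\phi_i^g(\mathcal X),\qquad \tilde t_i^g\tilde\mu_i^g=\tilde w_i\tilde\phi_i^g,\qquad \Pi\tilde A_i=\frac{\tilde v_i}{\tilde w_i}.
$$
For small $\eta$, the measures $\tilde w_i\tilde\phi_i^g$ are positive and $\sum_g\tilde t_i^g=1$. Keeping the law of $Y$ fixed gives a population $\tilde{\mathbb P}$ with
$$
|d\tilde{\mathbb P}/d\mathbb P-1|\lesssim\eta,\qquad \|\tilde A-A\|+\|\tilde w-w\|\lesssim\eta. \tag{7}
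$$
Let $\nu=\|(\tilde A,W)\|$ and $\tilde\theta=(\tilde A,W)/\nu$. For small $\eta$, (7) shows that $\nu\in[1/2,2]$ and that both assumptions hold with $c/2$.

**Step 3: the metrics nearly agree.** Since $\langle\mathbf 1,h^g\rangle=1$, the misclassification term equals $\sum_{g,i}\int\langle v_i,h^g\rangle\,d\phi_i^g$ plus a constant independent of $h$. By (6), only that constant changes.

For $i\in S_g$, the measure $\tilde\phi_i^g$ is proportional to $\phi_i^g$. This holds by definition if $i=p$, and by (5) otherwise. So $\tilde\mu_i^g=\mu_i^g$. For $i\notin S_g$, every rate $R^g_{ij}(h)$ changes by at most $K\eta$, and it enters the fairness term with total weight $D^g_{ij}\le\kappa$. Thus, for a constant $b$ and every classifier $h$,
$$
|\nu\tilde\Psi(h)-\Psi(h)-b|\lesssim\kappa\eta. \tag{8}
$$

**Step 4: the parameters are separated.** Let $\omega=\|\tilde\theta-\theta\|=\|\tilde A/\nu-A\|+\lambda|1/\nu-1|$. We show that $\omega\gtrsim\eta$.

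In Case A, $\tilde v_i=v_i$ and $1/\tilde w_i=1/w_i+\eta'$, where $\eta'=\eta t_p^{g_0}/w_p$ and $|\eta'|\asymp\eta$. Hence $\tilde A_i=(1+\eta'w_i)A_i$. Since $\|A_i\|\ge c$,
$$
|(1+\eta'w_i)/\nu-1|\le\omega/c\qquad\text{for all }i.
$$
Comparing two indices gives $|\eta'|\,|w_i-w_l|\lesssim\omega$. Taking $i$ with $|w_i|=1$ and using $\lambda|1/\nu-1|\le\omega$ gives $\lambda|\eta'|\lesssim\omega$. Assumption 2 now yields $\omega\gtrsim\eta$.

In Case B, $\tilde v_p=v_p-\eta\sum_{i\in V}v_i$. The set $V\cup\{p\}$ has at most $k-1$ elements. By Assumption 1 and Proposition 1(a), $\sum_{i\in V}v_i$ is at distance at least $c^2$ from the line spanned by $v_p$. So $\Pi\tilde A_p/\nu$ is at distance $\gtrsim\eta$ from that line, which contains $\Pi A_p$. Again $\omega\gtrsim\eta$.

**Step 5: indistinguishability.** Take $\eta=\min\{n^{-1/2},\epsilon_\Omega/\kappa\}/K$ with $K$ large. If this is zero, the corresponding term of the bound is trivial. Otherwise the left side of (8) is at most $\epsilon_\Omega/4$. Since $\nu\ge1/2$,
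$$
\tilde\Psi(h)-\tilde\Psi(h')>\epsilon_\Omega\quad\Longrightarrow\quad\Psi(h)>\Psi(h').
$$
The exact oracle for the first instance is therefore a valid oracle for the second. Use it for both.

The output of any procedure is now the same randomized function of the sample in the two instances. By (7), the Kullback–Leibler divergence between the two sample laws is $\lesssim n\eta^2$. By Pinsker's inequality, their total variation distance is at most $1/3$. The open balls of radius $\omega/2$ around $\theta$ and $\tilde\theta$ are disjoint. So the two probabilities of an error of at least $\omega/2$ sum to at least $2/3$.

**Step 6: the term $\epsilon_\Omega$.** Keep $\mathbb P$ and $W$, and put $\tilde A=A+\eta E$. Here $E$ has zero diagonal, $\|E\|=1$ and $\langle E,A\rangle=0$, which is possible because $q\ge2$. After normalization, $\omega\ge\eta/\nu$ and $|\nu\tilde\Psi-\Psi|\lesssim\eta$. The argument of Step 5 applies with $\eta=\epsilon_\Omega/K$ and identical sample laws.

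Whichever of the two constructions gives the larger separation proves the theorem. ∎

### C.3 Proof of Theorem 3

The error never exceeds two, so we may assume that $\epsilon$, and hence $\epsilon_\Omega$, is small. It suffices to find calibrated estimates $\hat F^g$ with $K$ queries. Lemmas 2 and 3, with $S_g=[k]$, then give error $\lesssim\epsilon/c\lesssim\epsilon$. We make a bounded number of successive parameter choices below, so all of them remain polynomial.

Fix a group $g$ and give every other group the uniform random classifier. Give group $g$ the classifier $\mathbf 1/k+\rho Z^\top f^g(x)$, where $Z$ lies in the $q$-dimensional space $\mathcal Z=\{Z:Z\mathbf 1=0\}$. Up to a constant and the factor $\rho$, the metric is
$$
\chi(Z)=\langle N_0,Z\rangle+\sum_{i\ne j}D^g_{ij}\,|\langle N_{ij},Z\rangle|,
$$
where
$$
N_{ij}=F_i^g(\Pi e_j)^\top,\qquad N_0=\sum_{i\ne j}t_i^gA_{ij}N_{ij}.
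$$
Since $\langle N_{ij},Z\rangle=(F^gZ)_{ij}$ and $F^gZ$ has zero row sums, the $N_{ij}$ form a well-conditioned basis of $\mathcal Z$. All $q\ge2$ coordinates of $N_0$ in this basis are at least $c^2$. Hence these $q+1$ normal vectors have norms $\asymp1$, and each is at distance $\gtrsim1$ from the line spanned by any other.

**Step 1: measuring positive values.** Among an orthonormal basis of $\mathcal Z$ and its negatives, some point has $\chi\ge\|N_0\|/\sqrt q$. Scan these points, always retaining the one reported to be costlier. Each comparison loses at most $\epsilon_\Omega/\rho$, so the final point $Z_*$ has $\chi(Z_*)\asymp1$.

Bisect against nonnegative multiples of $Z_*$, as in Lemma 1. For $\|Z\|\lesssim1$, this measures $\max\{\chi(Z),0\}/\chi(Z_*)$ to any prescribed inverse-polynomial accuracy.

**Step 2: separating the kinks.** Draw independent standard Gaussians $Z_1,Z_2$ in $\mathcal Z$. Consider the closed curve $Z_1\cos\alpha+Z_2\sin\alpha$ and a grid of $M$ equally spaced angles, with $M$ even. For a normal $N$, put $p_N=(\langle N,Z_1\rangle,\langle N,Z_2\rangle)$. The curve crosses $N^\perp$ at the two opposite angles perpendicular to $p_N$.

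For suitable $M\lesssim1$ and $r\gtrsim1$, the following events hold together with probability at least $1-1/(100m)$:

1. $\|Z_1\|+\|Z_2\|\lesssim1$.
2. No arc between neighbouring grid points meets two of the $q+1$ hyperplanes.
3. Every grid point is farther than $r$ from every hyperplane.

The first follows from Markov's inequality. If the first holds and the second fails for $N,N'$, then $p_{N'}$ is within $K/M$ of the line spanned by $p_N$. Conditionally on $p_N$, the component of $p_{N'}$ perpendicular to that line is Gaussian with variance $\gtrsim1$. This failure therefore has probability $\lesssim1/M$. Finally, the signed distance from a grid point to a hyperplane is standard Gaussian, so the third event fails with probability at most $M(q+1)r$. Choose $M$ large and then $r$ small.

**Step 3: finding the rows of $F^g$.** Call a grid point *positive* if $\langle N_0,Z\rangle>0$. There $\chi(Z)\ge r\|N_0\|$, so $\chi(Z)/\chi(Z_*)\ge3r'$ for a known $r'\gtrsim1$.

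Measure all grid points to accuracy $r'$, and retain those with measured value at least $2r'$. Every positive point is retained, and every retained point has true value at least $r'$. The function $\chi$ is $K$-Lipschitz. By event 3, it is therefore positive and linear on a ball of known radius $\gtrsim1$ around each retained point. Finite differences give the gradient of $\chi/\chi(Z_*)$ there, to any prescribed inverse-polynomial accuracy.

By event 2, the gradients at neighbouring retained points differ by zero or by a single matrix
$$
\pm\frac{2D^g_{ij}}{\chi(Z_*)}\,F_i^g(\Pi e_j)^\top. \tag{9}
$$
Every pair $i\ne j$ occurs. Indeed, the two opposite arcs that meet $N_{ij}^\perp$ avoid $N_0^\perp$, so one of them has two positive endpoints.

When $D^g_{ij}\ge c$, the norm of (9) is at least a known $\tau\gtrsim1$. Measure the differences to accuracy much better than $\tau$, and keep those of norm at least $\tau/2$. In each kept matrix, divide the largest column by the sum of its entries. Since $\mathbf 1^\top F_i^g=1$, this estimates some row $F_i^g$ to any prescribed inverse-polynomial accuracy.

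Every row occurs, because $d_i^g\ge c$. Distinct rows are at least $c$ apart by Assumption 1, so duplicates can be recognized and removed. We obtain a matrix $\bar F$ with row sums one that approximates $F^g$ up to a permutation of its rows.

**Step 4: labelling the rows.** Suppose row $l$ of $\bar F$ belongs to the unknown class $i$. For $j\ne j'$, put $Z=\bar F^{-1}e_l(e_j-e_{j'})^\top$ and compare $Z$ with $-Z$. The absolute values cancel, so
$$
\chi(Z)-\chi(-Z)=2\langle N_0,Z\rangle .
$$
If $\bar F$ is accurate enough, this is within $c^2$ of $2t_i^g(A_{ij}-A_{ij'})$. For $j=i$ it is at most $-c^2$, and for $j'=i$ it is at least $c^2$. The oracle answers both cases correctly, since $\epsilon_\Omega$ is small. Thus $i$ is the unique $j$ for which $Z$ is reported cheaper for every $j'\ne j$.

Ordering the rows gives a calibrated $\hat F^g$. The search uses $K$ queries, and a union bound over the groups completes the proof. ∎

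### C.4 Proof of Corollary 1

For the upper bound, run Algorithm 1 with $\epsilon=KN^{-1/2}\log N$. It needs $Q\lesssim\log N$ comparisons. Answer each by the majority of $O(\epsilon^{-2}\log(2Q))$ repetitions, which fits within $N$ queries when $K$ is large. By Hoeffding's inequality, with probability $0.99$ every comparison with gap above $\epsilon$ is correct. Apply Theorem 1, noting that $\min\{n^{-1/2},N^{-1/2}/\kappa\}\asymp(n+\kappa^2N)^{-1/2}$.

For the lower bound, use the instances of Steps 1–4 in Section C.2, with $\beta=1$ in the first and $\beta=\nu$ in the second. By (8), the log-odds of any answer differ by at most $K\kappa\eta$. Bernoulli laws whose log-odds differ by $x$ have divergence at most $x^2/8$. By (7) and the chain rule, the joint laws of the sample and the answers have divergence $\lesssim(n+\kappa^2N)\eta^2$.

Take $\eta=(n+\kappa^2N)^{-1/2}/K$ and conclude as in Step 5. The construction of Step 6 has divergence $\lesssim N\eta^2$ and gives the term $N^{-1/2}$. ∎
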